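# S- and MM-estimates for generalized linear models with unknown dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In log-gamma regression, any bounded increasing function of the deviance gives a Fisher-consistent M-estimate. We show that a residual with this property exists in every one-parameter exponential family with at least three support points, and that for binary responses no informative uniformly distributed residual has it. The residual is built from unbiased tests and is equivalent to the deviance in the gamma case. When the score of the dispersion is strictly convex in the response, it yields Fisher-consistent S-estimates of the regression and dispersion parameters jointly. This covers normal, gamma, inverse Gaussian, beta and negative binomial regression, and Tweedie regression with power in $[3/2,2)$. Under identifiability and smoothness conditions, these estimates are strongly consistent without any compactness assumption. With the usual links and regressors in general position, their breakdown point is close to 0.5 in the normal, gamma and beta models. In the Tweedie model our bound is lower by half the fraction of zeros, and in the negative binomial model by half the fraction of zeros and ones. A final constrained step keeps these bounds and has the limit distribution of the maximum likelihood estimate whenever the latter is consistent.

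## 1 Introduction

High breakdown regression is built on residuals. An S-estimate (Rousseeuw and Yohai (1984)) makes a robust scale of the residuals as small as possible, and an MM-estimate (Yohai (1987)) adds a step that restores efficiency. Both rely on two facts. At the true parameter the absolute residuals have one common distribution, and at any other parameter they are stochastically larger.

Bianco, García Ben and Yohai (2003) proved that the deviance has these properties in log-gamma regression, and obtained S- and MM-estimates with unknown shape. Related consistency results are due to Lenth and Green (1987) and Kobayashi and Watanabe (2020).

In other generalized linear models the deviance generally lacks these properties, and robust estimates are made consistent by a correction. See Bianco and Yohai (1996), Cantoni and Ronchetti (2001), Valdora and Yohai (2014) and Aeberhard, Cantoni and Heritier (2014). The quantile residuals of Dunn and Smyth (1996) have the first property but not the second. Thus the estimates of Valdora and Yohai (2026), which start from them, still need a correction function, whose uniqueness and monotonicity are assumed. With unknown dispersion, Amiguet, Marazzi, Valdora and Yohai (2017) observe that residual scales are not available for negative binomial and beta regression, and they replace the S-estimate by a rank correlation procedure. Approaches that do not minimize a residual scale include those of Bergesio and Yohai (2011) and Baraud and Chen (2020).

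In this paper we supply the missing residual. For each probability $t$, take the interval that has probability $t$ and whose conditional mean equals the mean of the model. The *balanced residual* of an observation is the smallest $t$ whose interval contains it. Under the assumptions of Section 2, we prove the following.

- It is uniform at the true parameters. It is strictly stochastically larger at every other regression parameter, and at every smaller dispersion. So M- and S-estimates need no correction.
- For known dispersion it is the best uniform residual: any other one that is Fisher-consistent for all losses separates wrong parameters less.
- The S-estimates are consistent and stable under contamination. In five standard models we bound their finite sample breakdown point. These properties can be combined with full efficiency.

The intervals themselves are classical. They are the acceptance regions of the uniformly most powerful unbiased tests (Lehmann and Romano (2005), Section 4.2), so the residual is one minus a randomized p-value (Geyer and Meeden (2005)). Mean-preserving truncation appears in Marazzi and Ruffieux (1999) and Pinelis (2009), and its extremality in the convex order in Beiglböck and Juillet (2016). Our assumption on the dispersion is a form of the log-concave ordering of Whitt (1985). What we believe is new is the use of these intervals as a regression residual, the comparison across dispersions that makes S-estimation possible, and the resulting theory. We do not study algorithms or report simulations.

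Section 2 gives the models. Section 3 defines the residual and the M-estimates and compares maximum biases. Section 4 treats the S-estimates and Section 5 the MM-estimates. The longer proofs are collected in Section 6.

## 2 Regression models with a dispersion parameter

Let $\nu$ be a $\sigma$-finite measure on the line, and let $\mathcal Y$ be the smallest interval that carries it. Let $P_{\eta,\sigma}$ be the distribution with $\nu$-density

$$f(y,\eta,\sigma)=h(y,\sigma)\exp\{\theta(\eta,\sigma)\,y-\kappa(\eta,\sigma)\},\qquad \eta\in R,\ \sigma>0. \tag{2.1}$$

We observe independent copies $(\mathbf x_i,y_i)$, $1\le i\le n$, of $(\mathbf x,y)$, where $\mathbf x\in R^p$ and $y$ given $\mathbf x$ has distribution $P_{\mathbf x'\beta_0,\sigma_0}$. Their joint law is $H_0$. In models without a dispersion parameter, $\sigma$ is held fixed. We use the following assumptions.

**A1.** $h>0$ on $\mathcal Y$. The functions $h(y,\cdot)$, $\theta$ and $\kappa$ are continuous, and $\theta$ is strictly increasing in $\eta$.

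**A2.** $\nu$ is not concentrated on two points.

**A3.** $\varphi(y,\sigma)=\partial\log h(y,\sigma)/\partial\sigma$ exists, is continuous in $\sigma$, and is strictly convex in $y\in\mathcal Y$.

**A4.** $P(\mathbf x'\gamma=0)<1$ for all $\gamma\ne0$.

**A5.** $\theta$ and $\kappa$ are continuously differentiable in $\sigma$. The Fisher information $J(\eta,\sigma)$ for $\sigma$ is finite and continuous in $\sigma$, and for some $\delta>0$,
$$E\sup_{|\sigma-\sigma_0|\le\delta}J(\mathbf x'\beta_0,\sigma)^{1/2}<\infty .$$

By A1, each $\theta(\eta,\sigma)$ is interior to the natural parameter space, so all moments of $y$ given $\mathbf x$ are finite. The following table verifies A3 for the usual models. Here $\Psi$ is the digamma function.

| Family | $h(y,\sigma)$ | $\sigma^2\varphi(y,\sigma)$ |
|---|---|---|
| normal | $e^{-y^2/(2\sigma)}$ | $y^2/2$ |
| gamma | $y^{1/\sigma-1}$ | $-\log y$ |
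| inverse Gaussian | $y^{-3/2}e^{-1/(2\sigma y)}$ | $1/(2y)$ |
| beta ($y$ is the logit of the proportion) | $(1+e^y)^{-1/\sigma}$ | $\log(1+e^y)$ |
| negative binomial | $\Gamma(y+1/\sigma)/\Gamma(y+1)$ | $-\Psi(y+1/\sigma)$ |
| Conway–Maxwell–Poisson | $\Gamma(y+1)^{-1/\sigma}$ | $\log\Gamma(y+1)$ |

In the first five rows, $\eta$ is a continuous increasing link of the mean (of the proportion, in the beta case). In the last row $\theta=\eta$, and $\sigma_0=1$ gives Poisson regression.

Consider also the Tweedie family with variance $\sigma\mu^\zeta$, $3/2\le\zeta<2$, and put $\alpha=(2-\zeta)/(\zeta-1)\le1$. Here $\nu$ is Lebesgue measure on $(0,\infty)$ plus an atom at 0, and $h(0,\sigma)=1$. For $y>0$,

$$h(y,\sigma)=\frac{\alpha\xi}{y}\sum_{j\ge0}\frac{\xi^j}{j!\,\Gamma(\alpha j+\alpha+1)},\qquad \xi=C\sigma^{-1-\alpha}y^\alpha ,$$

where $C>0$ depends only on $\zeta$. The series is a Wright function. It equals a constant times $\prod_j(1+\xi/\xi_j)$ with all $\xi_j>0$ (Baricz, Toklu and Kadıoğlu (2018)). Hence $\varphi(0,\sigma)=0$, while for $y>0$

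$$\varphi(y,\sigma)=-\frac{1+\alpha}{\sigma}\Big(1+\sum_j\frac{\xi}{\xi+\xi_j}\Big).$$

Since $\xi$ is increasing and concave in $y$, A3 holds.

A5 holds in all these examples when $\mathbf x$ is bounded. In the first five it holds for any $\mathbf x$, because $J$ is bounded in $\eta$, locally uniformly in $\sigma$.

## 3 M-estimates

Fix $P=P_{\eta,\sigma}$, with distribution function $F$, quantile function $Q$ and mean $\mu$. Let $U$ be an independent uniform variable, and put

$$V=F(y-)+U\,P\{y\}.$$

Under $P$, $V$ is uniform and $y=Q(V)$ almost surely. To an interval $I\subset[0,1]$ we attach the weight $w_I(y)=P(V\in I\mid y)$, the probability being over $U$ only. Then $E\,w_I(y)g(y)=\int_I g(Q(v))\,dv$.

LEMMA 1. *Let $e:\mathcal Y\to[0,1]$ be measurable with $Ee=t\in(0,1)$, expectations being under $P$.*

(a) *There is an interval $I$ of length $t$ such that $w=w_I$ satisfies $E(wy)=E(ey)$. The function $w$ is a.s. unique.*

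(b) *If $g$ is convex and integrable, then $E(e-w)g\ge0$. If $g$ is strictly convex, equality holds only when $e=w$ a.s.*

(c) *If $e\equiv t$ and $g$ is as in (b), there is an affine function $\lambda$ such that*
$$E(t-w)g\ \ge\ \min(t,1-t)\,E|g-\lambda|. \tag{3.1}$$

We call the interval that corresponds to $e\equiv t$ *balanced*. We denote it by $I_t$ and its weight by $w_t(y,\eta,\sigma)$. Thus

$$Ew_t=t,\qquad E\,w_t\,(y-\mu)=0. \tag{3.2}$$

These intervals have a simple description. The function $\Lambda(v)=\int_0^v(\mu-Q(s))\,ds$ is concave and vanishes at 0 and 1. The interval $[v,v+t]$ is balanced exactly when $\Lambda(v)=\Lambda(v+t)$. So $I_t$ is the upper level set of $\Lambda$ of length $t$. If $P\{\mu\}>t$, the top of $\Lambda$ is flat, and we center $I_t$ in the flat part. The $I_t$ are then nested, and we define the *balanced residual*

$$R(y,\eta,\sigma)=\inf\{t:V\in I_t\}.$$

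It satisfies $w_t=P(R\le t\mid y)$.

For the gamma distribution, $\Lambda(F(y))$ is proportional to $\exp(-d^*/\sigma)$, where $d^*=y/\mu-\log(y/\mu)-1$ is the deviance used by Bianco et al. (2003). So in that case $R$ is an increasing function of $d^*$. For the Poisson distribution, $\Lambda$ is the polygon through the origin and the points $(F(k),\mu P\{k\})$.

THEOREM 1. *Assume A1 and A2. Let $(\eta,\sigma)\ne(\eta_0,\sigma_0)$, and suppose either that $\sigma=\sigma_0$, or that $\sigma<\sigma_0$ and A3 holds. Then for all $t\in(0,1)$*

$$P_{\eta_0,\sigma_0}\big(R(y,\eta,\sigma)\le t\big)<t=P_{\eta_0,\sigma_0}\big(R(y,\eta_0,\sigma_0)\le t\big).$$

Proof. The likelihood ratio $g=dP_{\eta_0,\sigma_0}/dP_{\eta,\sigma}$ satisfies

$$\log g(y)=\int_\sigma^{\sigma_0}\varphi(y,s)\,ds+\{\theta(\eta_0,\sigma_0)-\theta(\eta,\sigma)\}\,y+\text{const}. \tag{3.3}$$

This is strictly convex if $\sigma<\sigma_0$, and affine and non-constant if $\sigma=\sigma_0$. In both cases $g$ is strictly convex. Outside two points, $w_t$ a.s. takes only the values 0 and 1, so by A2 it is not a.s. equal to $t$. Lemma 1(b) gives $E_{\eta,\sigma}(w_tg)<tE_{\eta,\sigma}g=t$. ∎

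For the gamma family, the two cases of Theorem 1 give the stochastic inequalities behind Lemmas 1 and 3 of Bianco et al. (2003).

Let $\rho$ be the left-continuous distribution function of a probability on $(0,1)$, and put $b=\int_0^1\rho(r)\,dr$. Define

$$L_\rho(y,\eta,\sigma)=E\{\rho(R)\mid y\}=\int\{1-w_t(y,\eta,\sigma)\}\,d\rho(t),$$

$$M_n(\beta,\sigma)=\frac1n\sum_{i=1}^nL_\rho(y_i,\mathbf x_i'\beta,\sigma),\qquad M(\beta,\sigma)=E_{H_0}L_\rho(y,\mathbf x'\beta,\sigma).$$

The variable $U$ has been averaged out, so $M_n$ involves no randomization. When $\sigma_0$ is known, the M-estimate minimizes $M_n(\cdot,\sigma_0)$.

Under A1, A2 and A4, Theorem 1 shows that this estimate is Fisher-consistent for every $\rho$. The same holds for the minimizer of any criterion that increases strictly with the distribution of $R$, such as its median or a trimmed mean of its squares.

We now compare with other losses. Until the end of this section, $\sigma$ is known and omitted. A measurable loss $L(y,\eta)\in[0,1]$ is *Fisher-consistent* if

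$$E_{\eta_0}L(y,\eta_0)\le E_{\eta_0}L(y,\eta)\qquad\text{for all }\eta,\eta_0.$$

Define its *jump version* by $L^*(\cdot,\eta)=1-w$, where $w$ is given by Lemma 1(a) for $P=P_\eta$ and $e=1-L(\cdot,\eta)$. If $E_\eta e$ is 0 or 1, put $L^*(\cdot,\eta)=L(\cdot,\eta)$.

THEOREM 2. *Assume A1, and let $L$ be any loss with values in $[0,1]$.*

(a) *$E_{\eta_0}L^*(y,\eta)\ge E_{\eta_0}L(y,\eta)$. Equality holds if and only if $\eta_0=\eta$ or $L^*(\cdot,\eta)=L(\cdot,\eta)$ a.s.*

(b) *Suppose that $L$ is Fisher-consistent and that $E_\eta L(y,\eta)=1-t$ for all $\eta$, where $0<t<1$. Then $L^*=1-w_t$. If, in addition, $\nu$ is concentrated on two points, then $L=1-t$ a.s.*

Proof. Part (a) is Lemma 1(b) with $g=dP_{\eta_0}/dP_\eta$.

For (b), we have $E_{\eta_0}L(y,\eta)\ge1-t$, with equality at $\eta_0=\eta$. Differentiating in the natural parameter at this minimum gives $E_\eta\{L(y,\eta)(y-\mu)\}=0$. So $1-L$ satisfies (3.2), and $L^*=1-w_t$. On two points, the equations (3.2) have only the constant solution. ∎

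Let $R'$ be any other residual, possibly randomized, that is uniform under the fitted distribution and gives Fisher-consistent M-estimates for every $\rho$. Applying Theorem 2 to $L=P(R'>t\mid y)$ shows that, at every wrong parameter, $R'$ is stochastically no larger than $R$. For binary responses, $R'$ is uniform under every parameter and so carries no information. Thus A2 is necessary for Theorem 1, whichever uniform residual is used.

### 3.1 Maximum bias

For a loss $L$, put

$$\Delta_L(\beta)=E_{H_0}\{L(y,\mathbf x'\beta)-L(y,\mathbf x'\beta_0)\},\qquad \mathcal B(L,\varepsilon)=\Big\{\beta:\Delta_L(\beta)\le\frac{\varepsilon}{1-\varepsilon}\Big\}.$$

We consider distributions $H=(1-\varepsilon)H_0+\varepsilon H^*$, with no restriction on $H^*$. The next condition says that some outlier is fitted well only near one value of $\eta$. The log-gamma losses of Bianco et al. (2003), scaled to $[0,1]$, satisfy it.

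**C.** For each $\delta>0$ there are $y^*$ and $\eta^*\ne0$ such that $L(y^*,\eta^*)\le\delta$, and $L(y^*,\eta)\ge1-\delta$ whenever $|\eta-\eta^*|\ge\delta|\eta^*|$.

THEOREM 3. *Assume A1, and let $L$ be a Fisher-consistent loss with values in $[0,1]$.*

(a) *Every minimizer of $E_HL(y,\mathbf x'\beta)$ lies in $\mathcal B(L,\varepsilon)$. Moreover, $L^*$ is Fisher-consistent and $\mathcal B(L^*,\varepsilon)\subset\mathcal B(L,\varepsilon)$.*

(b) *Suppose that C holds, $\beta\ne0$, $\Delta_L(\beta)<\varepsilon/(1-\varepsilon)$ and $r>0$. Then there is $H^*$ for which $E_HL$ is smaller at $\beta$ than at every $\gamma$ with $\|\gamma-\beta\|\ge r$.*

So the region $\mathcal B(L,\varepsilon)$ is essentially exact under C, and the jump version improves on it simultaneously for all $\varepsilon$, all $\beta_0$ and all distributions of $\mathbf x$. This includes losses that contain a correction term. When the expected loss at the model is constant, the improving loss is the balanced one. The result extends to generalized linear models the optimality of jump losses found by Martin, Yohai and Zamar (1989). The comparison is among M-estimates only.

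## 4 S-estimators

Now let $\sigma_0$ be unknown. Call $(\beta,\sigma)$ *feasible* if

$$M_n(\beta,\sigma)\le b. \tag{4.1}$$

The S-estimate $(\widetilde\beta_n,\widetilde\sigma_n)$ is a feasible pair with the smallest $\sigma$. If the infimum is not attained, we take any feasible pair whose $\sigma$ exceeds it by at most $1/n$. The dispersion of the model thus plays the role of the residual scale. For $c\ge1$, put

$$\mathcal F_n(c)=\{(\beta,\sigma)\ \text{feasible}:\ \sigma\le c\,\widetilde\sigma_n\}.$$

THEOREM 4. *Under A1–A4, the S-estimate is Fisher-consistent. That is, $M(\beta_0,\sigma_0)=b$, and $M(\beta,\sigma)>b$ for every other pair with $\sigma\le\sigma_0$.*

Proof. Apply Theorem 1 conditionally on $\mathbf x$, integrate with respect to $d\rho(t)$, and use A4. ∎

Consistency requires three lemmas, which are proved in the Appendix.

LEMMA 2. *Under A1 and A2, $\sup_{\beta,\sigma}|M_n(\beta,\sigma)-M(\beta,\sigma)|\to0$ a.s.*

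LEMMA 3. *Assume A1–A4. If $\limsup\sigma_k\le\sigma_0$ and $\limsup M(\beta_k,\sigma_k)\le b$, then $(\beta_k,\sigma_k)\to(\beta_0,\sigma_0)$.*

LEMMA 4. *Under A1–A3 and A5, $M$ is continuous, and $M(\beta_0,\cdot)$ has a negative derivative at $\sigma_0$.*

THEOREM 5. *Assume A1–A5. For each $r>0$ there are $\varepsilon>0$ and $c>1$ such that, with probability one, the following holds for all large $n$. If at most $\varepsilon n$ observations are replaced arbitrarily, the S-estimate exists and every point of $\mathcal F_n(c)$ is within distance $r$ of $(\beta_0,\sigma_0)$.*

*In particular, the S-estimate is strongly consistent.*

Proof. By Lemma 3 there is $\delta>0$ such that $\sigma\le\sigma_0+\delta$ and $M(\beta,\sigma)\le b+\delta$ together imply that $(\beta,\sigma)$ is within $r$ of $(\beta_0,\sigma_0)$. By Lemma 4 there is $\sigma_1\in(\sigma_0,\sigma_0+\delta/2)$ with $M(\beta_0,\sigma_1)<b$. Choose

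$$0<\varepsilon<\min\{\delta,\ b-M(\beta_0,\sigma_1)\},\qquad c=\frac{\sigma_0+\delta}{\sigma_0+\delta/2}.$$

The replacement changes $M_n$ by at most $\varepsilon$. By Lemma 2, for large $n$ the pair $(\beta_0,\sigma_1)$ is feasible, so $\widetilde\sigma_n\le\sigma_0+\delta/2$. Also for large $n$, every feasible pair has $M\le b+\delta$. Hence every point of $\mathcal F_n(c)$ satisfies both conditions. ∎

### 4.1 Breakdown point

We use the replacement version of the finite sample breakdown point. We consider five models: normal with identity link, beta with logit link, and gamma, Tweedie ($3/2\le\zeta<2$) and negative binomial with log link.

For a given sample, let
$$q=\max_{\gamma\ne0}\#\{i:\mathbf x_i'\gamma=0\}.$$
Let $n_0$ be zero in the normal, beta and gamma models, $\#\{i:y_i=0\}$ in the Tweedie model, and $\#\{i:y_i\le1\}$ in the negative binomial model.

THEOREM 6. *Consider one of these five models, with $b=1/2$ and $c\ge1$. Suppose that $m<(n-n_0)/2-q$.*

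(a) *The S-estimate exists for every sample obtained by replacing $m$ observations, and $\mathcal F_n(c)$ is bounded uniformly over these samples. Hence the breakdown point of $\widetilde\beta_n$, and that of $\widetilde\sigma_n$ to infinity, are at least*
$$\frac12-\frac qn-\frac{n_0}{2n}.$$

(b) *In the normal, beta and gamma models, let $q'$ be the largest number of the equations $\mathbf x_i'\beta=y_i$ ($\mathbf x_i'\beta=\log y_i$ in the gamma model) that have a common solution. If also $m<n/2-q'$, then $\widetilde\sigma_n$ stays bounded away from zero.*

For regressors in general position, $q=p-1$. The bound for counts is weak when most responses are 0 or 1. A dependence on the zeros also appears in the bound of Valdora and Yohai (2026) for known dispersion. The ones appear here because, by (3.2), a balanced interval keeps giving weight to $y=1$ as the mean tends to zero.

## 5 MM-Estimates

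Outside special families, the balanced residual is not a function of the deviance, and we do not claim that a loss $L_\rho$ can be made highly efficient. We therefore use the S-estimate to constrain an efficient estimate, as in the distance-constrained maximum likelihood of Maronna and Yohai (2015). Fix $c>1$.

- **Step 1.** Obtain $(\widetilde\beta_n,\widetilde\sigma_n)$, with $b=1/2$.
- **Step 2.** Obtain a second estimate $(\beta_n^*,\sigma_n^*)$, for example by maximum likelihood.
- **Step 3.** If $(\beta_n^*,\sigma)\in\mathcal F_n(c)$ for some $\sigma$, put $\widehat\beta_n=\beta_n^*$. Otherwise put $\widehat\beta_n=\widetilde\beta_n$. Let $\widehat\sigma_n$ be the point of $[\widetilde\sigma_n/c,\ c\,\widetilde\sigma_n]$ closest to $\sigma_n^*$.

THEOREM 7.

(a) *In the models of Theorem 6, $(\widehat\beta_n,\widehat\sigma_n)$ satisfies the breakdown bounds of that theorem, whatever the second estimate is.*

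(b) *Assume A1–A5, and suppose that $(\beta_n^*,\sigma_n^*)\to(\beta_0,\sigma_0)$ in probability. Then*
$$P\{(\widehat\beta_n,\widehat\sigma_n)=(\beta_n^*,\sigma_n^*)\}\to1.$$

Proof. Part (a) follows from Theorem 6, since $\widehat\beta_n$ is the first coordinate of a point of $\mathcal F_n(c)$.

For (b), use Lemma 4 to choose $\sigma_1\in(\sigma_0,c\sigma_0)$ with $M(\beta_0,\sigma_1)<b$. By Lemmas 2 and 4, $M_n(\beta_n^*,\sigma_1)\to M(\beta_0,\sigma_1)$ in probability. By Theorem 5, $\widetilde\sigma_n\to\sigma_0$ a.s. Hence, with probability tending to one, $(\beta_n^*,\sigma_1)\in\mathcal F_n(c)$ and $\widetilde\sigma_n/c<\sigma_n^*<c\,\widetilde\sigma_n$. ∎

So whenever the maximum likelihood estimate is consistent and asymptotically efficient, the MM-estimate based on it has efficiency one for both $\beta$ and $\sigma$.

The constant $c$ is a tolerance. For fixed $c$, a few outliers may move $\widehat\beta_n$ inside the projection of $\mathcal F_n(c)$. By Theorem 5, this displacement is as small as desired when $c$ is close to one. One may also use a consistent bounded influence estimate in Step 2. It then keeps its limit distribution and acquires the breakdown bounds of Theorem 6.

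## 6 Appendix

**Proof of Lemma 1.** The function $m(v)=\int_v^{v+t}Q(s)\,ds$ is continuous on $[0,1-t]$. If $w$ is the weight of $[0,t]$, then $(e-w)(y-Q(t))\ge0$ a.s. So $E(ey)\ge m(0)$, with equality only if $e=w$ off the point $Q(t)$. In that case $e=w$ at this point too, because $Ee=Ew$. The same argument applies to $[1-t,1]$. Hence $m(v)=E(ey)$ for some $v$, and (b) is trivial in the two extreme cases.

In the remaining case, $0<v<1-t$. Put $y_1=Q(v)$ and $y_2=Q(v+t)$. If $y_1=y_2$, this point is interior to $\mathcal Y$, since otherwise $w$ would be one of the two extreme weights. Let $\lambda$ be the chord of $g$ through $y_1$ and $y_2$, or a supporting line at $y_1$ if they coincide.

Almost surely, $w=1$ and $g\le\lambda$ on $(y_1,y_2)$, while $w=0$ and $g\ge\lambda$ outside $[y_1,y_2]$. Since $E(e-w)\lambda=0$,

$$E(e-w)g=E\,|e-w|\,|g-\lambda|. \tag{6.1}$$

If $g$ is strictly convex and (6.1) vanishes, then $e=w$ off $\{y_1,y_2\}$. The two moment equations give $e=w$ at these points as well. This proves (b). Uniqueness in (a) follows by applying (b) to two solutions in both orders, with $g(y)=(1+y^2)^{1/2}$.

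If $e\equiv t$, the extreme cases do not occur, because $m(0)<t\mu<m(1-t)$. Also, $|t-w|\ge\min(t,1-t)$ a.s. on the set where $g\ne\lambda$. So (6.1) gives (c). ∎

**Proof of Theorem 3.** A minimizer $\beta$ does at least as well as $\beta_0$, so $(1-\varepsilon)\Delta_L(\beta)\le\varepsilon$. Theorem 2(a) shows that $L^*$ is Fisher-consistent and that $\Delta_{L^*}\ge\Delta_L$. This proves (a).

For (b), take $(y^*,\eta^*)$ from C. Let $H^*$ be the law of $(\mathbf x,y^*)$, where
$$\mathbf x=\eta^*\big(\beta/\|\beta\|^2+\mathbf g\big)$$
and $\mathbf g$ is standard normal on the orthogonal complement of $\beta$. Then $\mathbf x'\beta=\eta^*$. For any $\gamma$, the variable $\mathbf x'\gamma/\eta^*-1$ is normal, possibly degenerate, with mean $a$ and variance $s^2$ satisfying
$$a^2\|\beta\|^2+s^2=\|\gamma-\beta\|^2 .$$

If $\|\gamma-\beta\|\ge r$, either $s$ or $|a|$ is bounded away from zero. So this variable falls in $(-\delta,\delta)$ with probability $O(\delta)$, uniformly in such $\gamma$. Since $\Delta_L(\gamma)\ge0$,

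$$E_HL(y,\mathbf x'\gamma)-E_HL(y,\mathbf x'\beta)\ \ge\ \varepsilon-(1-\varepsilon)\Delta_L(\beta)-O(\delta),$$

which is positive for small $\delta$. ∎

**A common scale.** Fix one member $P_*$ of the family, with distribution function $F_*$ and quantile function $Q_*$, and put $z=F_*(y-)+UP_*\{y\}$. For any other member $P$ we have $V=G(z)$, where
$$G(z)=\int_0^z\frac{dP}{dP_*}(Q_*(s))\,ds$$
is an increasing homeomorphism of $[0,1]$. Therefore the event $R\le t$ has the form $z\in W_t(\eta,\sigma)$, where $W_t(\eta,\sigma)$ is a closed interval, which we call a *window*.

For an interval $W\subset[0,1]$ we write $P(W)$ for the probability that $z\in W$ when $y$ has law $P$. Under every member, $z$ has a density. We say that windows converge when their endpoints do.

**Proof of Lemma 2.** We first show that both endpoints of $W_t(\eta,\sigma)$ increase with $\eta$. Let $\eta<\eta'$, with laws $P,P'$ and windows $W,W'$. By Theorem 1,

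$$P(W')<t=P(W),\qquad P'(W)<t=P'(W').$$

So neither window contains the other. Suppose that $W'$ were to the left of $W$. Then $1_W-1_{W'}$ would change sign once, from negative to positive, and $dP'/dP$ is nondecreasing in $z$. This would give
$$P'(W)-P'(W')\ge k\{P(W)-P(W')\}>0$$
for some $k>0$, a contradiction.

The indicator of a window is thus a difference of indicators of sets $\{z\le g(\mathbf x'\beta)\}$ and $\{z<g(\mathbf x'\beta)\}$, with nondecreasing functions $g$. We show that the class of all such sets obeys a uniform strong law.

Divide $(0,1]$ into the cells $B_j=((j-1)/K,\,j/K]$, $1\le j\le K$. Each of our sets lies, almost surely, between

$$C^-=\bigcup_j\Big\{z\in B_j,\ g(\mathbf x'\beta)>\frac jK\Big\}\quad\text{and}\quad C^+=\bigcup_j\Big\{z\in B_j,\ g(\mathbf x'\beta)>\frac{j-1}K\Big\}.$$

The conditions on $\mathbf x$ define half-spaces or trivial sets. So for fixed $K$, the sets $C^\pm$ form a Vapnik–Chervonenkis class and obey the uniform strong law. Moreover,

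$$P(C^+\setminus C^-)\le E\max_jP(z\in B_j\mid\mathbf x).$$

The right side does not depend on $g$ or $\beta$, and tends to 0 as $K\to\infty$ by dominated convergence.

Hence the empirical frequency of $z\in W_t(\mathbf x'\beta,\sigma)$ converges a.s. to its probability, uniformly in $(\beta,\sigma,t)$. We now average over $U_1,U_2,\dots$, using Fubini's theorem and bounded convergence, and then over $d\rho(t)$. This gives the Lemma. ∎

**Proof of Lemma 3.** We begin without regressors. Fix $t$ and $\eta_0$, let $\sigma_k\le\tau_k$ with $\tau_k\to\sigma_0$, and let $\eta_k$ be arbitrary. We claim that

$$P_{\eta_0,\tau_k}\big(W_t(\eta_k,\sigma_k)\big)\to t\quad\Longrightarrow\quad(\eta_k,\sigma_k)\to(\eta_0,\sigma_0). \tag{6.10}$$

It suffices to prove convergence along a subsequence of any given subsequence. Let $g_k=dP_{\eta_0,\tau_k}/dP_{\eta_k,\sigma_k}$, which is convex by (3.3). By (3.1) there are affine functions $\lambda_k$ such that

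$$\int\big|f(y,\eta_0,\tau_k)-\lambda_k(y)f(y,\eta_k,\sigma_k)\big|\,d\nu(y)\to0.$$

Along a subsequence the integrand tends to zero $\nu$-a.e. Since $f(y,\eta_0,\tau_k)$ has a positive limit, A2 gives three points $y_1<y_2<y_3$ at which $\lambda_k/g_k\to1$.

Let $D$ denote the second divided difference at these points. Then

$$D\log g_k+(-D\log\lambda_k)\to0.$$

Both terms are nonnegative, because $\log g_k$ is convex and $\log\lambda_k$ is concave. So both tend to zero.

The first term equals $\int_{\sigma_k}^{\tau_k}D\varphi(\cdot,s)\,ds$. Its integrand is positive and continuous by A3, and hence $\sigma_k\to\sigma_0$.

The second term is a positive multiple of
$$\log(1-a+ar_k)-a\log r_k,$$
where $a=(y_2-y_1)/(y_3-y_1)$ and $r_k=\lambda_k(y_3)/\lambda_k(y_1)$. This can tend to zero only if $r_k\to1$. Thus $g_k(y_3)/g_k(y_1)\to1$, and (3.3) gives $\theta(\eta_k,\sigma_k)\to\theta(\eta_0,\sigma_0)$. By A1, $\eta_k\to\eta_0$. This proves the claim.

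Now put $\tau_k=\max(\sigma_k,\sigma_0)$, so that $\tau_k\to\sigma_0$. By Scheffé's lemma and dominated convergence, replacing the true dispersion by $\tau_k$ changes $M(\beta_k,\sigma_k)$ by $o(1)$. The quantities

$$t-P_{\mathbf x'\beta_0,\tau_k}\big(W_t(\mathbf x'\beta_k,\sigma_k)\big)$$

are nonnegative by Theorem 1. By hypothesis, their mean over $\mathbf x$ and $d\rho(t)$ tends to zero. So any subsequence has a further subsequence along which they tend to zero for almost all $(\mathbf x,t)$.

By the claim, $\sigma_k\to\sigma_0$ and $\mathbf x'\beta_k\to\mathbf x'\beta_0$ for almost all $\mathbf x$ along this subsequence. These $\mathbf x$ span $R^p$ by A4, and so $\beta_k\to\beta_0$. ∎

**Proof of Lemma 4.** Let $(\eta_k,\sigma_k)\to(\eta,\sigma)$, and let $W$ be a limit point of the windows $W_t(\eta_k,\sigma_k)$. By Scheffé's lemma and Theorem 1,
$$P_{\eta,\sigma}(W)=t,\qquad P_{\eta',\sigma}(W)\le t\ \text{ for all }\eta'.$$
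Differentiating in the natural parameter shows that the weight of $W$ satisfies (3.2). By Lemma 1(a) it equals $w_t(\cdot,\eta,\sigma)$ a.s. Therefore $w_t(\cdot,\eta_k,\sigma_k)\to w_t(\cdot,\eta,\sigma)$ in probability under every member of the family. Dominated convergence gives the continuity of $M$.

Write $f_\sigma=f(\cdot,\mathbf x'\beta_0,\sigma)$, and let $S=\partial\log f_\sigma/\partial\sigma$ at $\sigma_0$. Since $\int L_\rho(y,\mathbf x'\beta_0,\sigma)f_\sigma\,d\nu=b$ for every $\sigma$,

$$\frac{M(\beta_0,\sigma)-b}{\sigma-\sigma_0}=-E\int L_\rho(y,\mathbf x'\beta_0,\sigma)\,\frac{f_\sigma-f_{\sigma_0}}{\sigma-\sigma_0}\,d\nu .$$

By A5 and Lemma 7.6 of van der Vaart (1998), $f_\sigma$ is differentiable in quadratic mean for each $\mathbf x$. So the difference quotient converges in $L_1(\nu)$ to $Sf_{\sigma_0}$, and $E(S\mid\mathbf x)=0$. The $L_1$ norm of the quotient is at most $\sup_{|s-\sigma_0|\le\delta}J(\mathbf x'\beta_0,s)^{1/2}$, which is integrable. Hence the derivative exists and equals

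$$\int E_{H_0}\{w_t(y,\mathbf x'\beta_0,\sigma_0)\,S\}\,d\rho(t).$$

Given $\mathbf x$, the score $S$ is $\varphi(y,\sigma_0)$ plus an affine function of $y$, and so it is strictly convex. By Lemma 1(b) and A2, $E(w_tS\mid\mathbf x)<tE(S\mid\mathbf x)=0$. ∎

**Proof of Theorem 6.** We first find the limits of the weights, for fixed $t$ and $y$.

*(i) Large dispersion.* Take $\eta=0$ and let $\sigma\to\infty$. In the normal and beta models the windows correspond to intervals of $y$ symmetric about 0. In the gamma model they correspond to level sets of $d^*$. Compact subsets of $\mathcal Y$ have probability tending to zero, so $w_t(y)\to1$ for every $y$.

In the Tweedie and negative binomial models the mean is 1 and $P\{0\}\to1$. So $w_t(0)\to t$. Suppose that $w_t(y_0)<1$ along a sequence, for some $y_0>0$ in the support. Since the window meets the atom at 0, $w_t$ vanishes beyond $y_0$. Then (3.2) gives
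$$t=E(w_ty)\le y_0P(y>0)\to0,$$
which is false. So $w_t(y)\to1$ for every $y>0$ in the support.

*(ii) Extreme linear predictors.* Let $\sigma_k$ be bounded and $|\eta_k|\to\infty$. We show that $\limsup w_t(y,\eta_k,\sigma_k)\le t$ for the values of $y$ counted in $n_0$, and that the limit is 0 for all other $y$.

Passing to a subsequence, assume that $\eta_k$ has constant sign, $\sigma_k\to\sigma_*\ge0$, and $W_t(\eta_k,\sigma_k)\to W=[l,r]$. Write $P_k=P_{\eta_k,\sigma_k}$. By Theorem 1,

$$P_{\eta,\sigma}(W)\le t\qquad\text{for all }\eta\text{ and all }\sigma>\sigma_*. \tag{6.11}$$

Suppose that $\eta_k\to+\infty$. In all five models $y\to\infty$ in $P_k$-probability, that is, $z\to1$. Each window has $P_k$-probability $t$, so $r=1$. If $l<1$, letting $\eta\to\infty$ contradicts (6.11). So $l=1$, and each fixed $y$ eventually has weight 0. The case $\eta_k\to-\infty$ is symmetric in the three models without atoms.

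Suppose that $\eta_k\to-\infty$ in the negative binomial model, or in the Tweedie model with $\sigma_*>0$. Then $P_k\{0\}\to1$, so the weight $w$ of $W$ has $w(0)=t$. Thus (6.11) says that
$$E_{\eta,\sigma}(w\mid y>0)\le t.$$
Let $\eta\to-\infty$ with $\sigma$ fixed. In the negative binomial model the conditional law concentrates at 1. Hence $w(1)\le t$ and $r<F_*(1)$, so each $y\ge2$ eventually has weight 0. In the Tweedie model the conditional law concentrates on arbitrarily small positive values. Hence $r\le F_*(0)$, so each $y>0$ eventually has weight 0.

There remains the Tweedie model with $\eta_k\to-\infty$ and $\sigma_*=0$. Here $y\to0$ in $P_k$-probability, so $l\le F_*(0)$. If $r>F_*(0)$, then $w=1$ on some interval $(0,y_0)$. A member with mean $y_0/2$ and small $\sigma$ would then violate (6.11). So $r\le F_*(0)$. Letting $\eta\to-\infty$ in (6.11) gives $w(0)\le t$.

*(iii) Part (a).* Since $b=1/2$, we have $\int t\,d\rho(t)=1/2$. By (i), as $\sigma\to\infty$, and uniformly over the contaminated samples,

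$$nM_n(\mathbf 0,\sigma)\le m+n_0/2+o(1)<n/2 .$$

So one fixed pair is feasible for all these samples, and $\widetilde\sigma_n$ is uniformly bounded.

Suppose that there were pairs $(\beta_k,\sigma_k)$, each feasible for some contaminated sample, with $\sigma_k$ bounded and $\|\beta_k\|\to\infty$. We may assume that the set of replaced indices is fixed and that $\beta_k/\|\beta_k\|$ converges. Then $|\mathbf x_i'\beta_k|\to\infty$ for at least $n-m-q$ of the retained observations. By (ii) and Fatou's lemma,

$$\liminf_k\,nM_n(\beta_k,\sigma_k)\ge n-m-q-n_0/2>n/2,$$

which contradicts feasibility.

*(iv) Part (b).* Suppose that there were feasible pairs with $\sigma_k\to0$, again with a fixed set of replaced indices. By (iii), $\beta_k$ is bounded, so we may assume that $\beta_k\to\beta$. For each retained $i$, the law $P_{\mathbf x_i'\beta_k,\sigma_k}$ converges to the point mass at $\mathbf x_i'\beta$, or at $\exp(\mathbf x_i'\beta)$ in the gamma model.

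Any limit $W$ of the windows contains the value of $z$ that corresponds to this point. It also satisfies (6.11) with $\sigma_*=0$. So $W$ is a single point, because otherwise a member with small $\sigma$ centered inside $W$ would give it probability greater than $t$.

Hence the loss of observation $i$ tends to 1, unless $\beta$ fits it exactly. It follows that
$$\liminf_k\,nM_n(\beta_k,\sigma_k)\ge n-m-q'>n/2,$$
again a contradiction. ∎
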